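# Nearly tight complexity bounds for stable acceleration of augmented Lagrangian methods at finite resolution and dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many augmented Lagrangian subproblems, with a fixed penalty, are needed for a convex problem with $m$ linear equality constraints when the computed multiplier must depend stably on the initial one. The method may be randomized. It must reach relative dual gap $\varepsilon$ in expectation, and it may amplify perturbations of relative size at least $\delta\ge0$ only by a fixed factor $K\geq2$, in Wasserstein distance. Put $\ell=\log\min\{m,1/\delta\}$. For small $\varepsilon$ and $\ell\ge153\log(1/\varepsilon)$, we prove that the complexity is $\min\{1/\varepsilon,\ \ell/\sqrt\varepsilon\}$, up to a factor $O(\sqrt{\log(1/\varepsilon)})$. An accelerated inexact method with a randomly perturbed center and a relative error criterion is stable at all scales, at a cost only logarithmic in $m$. Our main result is the lower bound, which shows that no randomized method avoids the dependence on $\ell$. Both bounds also hold for smooth convex minimization with a first-order oracle.

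**Key words:** convex optimization, inexact augmented Lagrangian method, relative error criterion, stability, reproducibility, lower complexity bound

**Mathematics Subject Classification (2010):** 65Y20; 68Q25; 90C25

## 1 Introduction

This paper concerns the convex program

$$\min_{\mathbf x\in\mathcal R^n}\{\theta(\mathbf x)\mid A\mathbf x=b\},\tag{1}$$

where $\theta$ is closed, proper and convex, $A\in\mathcal R^{m\times n}$ and $b\in\mathcal R^m$. Norms are Euclidean unless marked otherwise, and logarithms are natural. We assume that (1) has a primal-dual solution and that, for a fixed $\beta>0$, the subproblem

$$\mathbf x(\lambda)\in\arg\min_{\mathbf x}\Big\{\theta(\mathbf x)-\langle\lambda,A\mathbf x-b\rangle+\frac\beta2\|A\mathbf x-b\|^2\Big\}\tag{2}$$

is solvable for every $\lambda$. Let $-f(\lambda)$ be its optimal value. Then $f$ is convex, its gradient $A\mathbf x(\lambda)-b$ is $1/\beta$-Lipschitz, and its minimizers form the set $\Lambda^*$ of Lagrange multipliers [12].

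Our starting point is the accelerated inexact augmented Lagrangian method (AI-ALM) of Bai and Ma [4], which gains speed by a relaxation factor $\gamma\in(0,2)$ and saves work by relative error criteria. Relaxation has another merit: the relaxed ALM step $\lambda\mapsto\lambda-\gamma\beta\nabla f(\lambda)$ is nonexpansive. Its rate after $N$ steps, however, remains of order $1/N$ [14]. Momentum gives the rate $1/N^2$ [9], but Nesterov's scheme can amplify a perturbation of the initial point exponentially [2]. How much acceleration is compatible with stability?

An *$N$-call method* receives $\lambda^0$, obtains $\mathbf x(\lambda)$ and $\theta(\mathbf x(\lambda))$ at no more than $N$ points, and returns a multiplier $\hat\lambda(\lambda^0)$. Its rules are arbitrary Borel maps of the history and a random seed. They may depend on $A$, $b$ and all parameters below. We compare random outputs in the Wasserstein distance

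$$W(X,Y)=\sup\{|\mathbb E\varphi(X)-\mathbb E\varphi(Y)| : \varphi\text{ bounded and 1-Lipschitz}\}.$$

This is at most $\mathbb E\|X-Y\|$ under any coupling, and it equals $\|X-Y\|$ for deterministic outputs. For every problem with $m$ constraints, and all $\lambda^0,\bar\lambda^0$ within distance $R$ of $\Lambda^*$, we require

$$\mathbb E f(\hat\lambda(\lambda^0))-\min f\le\varepsilon R^2/\beta;\tag{A}$$

$$W\big(\hat\lambda(\lambda^0),\hat\lambda(\bar\lambda^0)\big)\le K\max\{\|\lambda^0-\bar\lambda^0\|,\ \delta R\}.\tag{S}$$

We call $\delta\in[0,1]$ the *resolution*, and set $\ell=\log\min\{m,1/\delta\}$, with $1/0=\infty$. Let $N^*$ be the least $N$ for which some $N$-call method satisfies (A) and (S).

**Theorem 1.1** *There are absolute constants $c,C>0$ and, for each $K\ge2$, a number $\varepsilon_0(K)>0$ with the following property. If $\varepsilon\le\varepsilon_0(K)$ and $\ell\ge153\log(1/\varepsilon)$, then*

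$$c\min\Big\{\frac1{K\varepsilon},\ \frac{\ell}{\sqrt{K\varepsilon\log(1/\varepsilon)}}\Big\}\ \le\ N^*\ \le\ C\min\Big\{\frac1\varepsilon,\ \frac{\ell}{\sqrt\varepsilon}\Big\}.\tag{3}$$

The upper bound $1/\varepsilon$ comes from the classical ALM. The other comes from the following dithered inexact ALM (DI-ALM), whose stopping test is a relative error criterion of the type used in [13].

**Algorithm 1** [DI-ALM for Problem (1)]

---

1. **Initialize** $\lambda^0$. Set $\mu=\varepsilon/(2\beta)$, $\kappa=1+2/\varepsilon$, $\eta\in(0,1]$ and $\varsigma\in\{0,R/\sqrt m\}$.
2. Draw a standard Gaussian vector $Z$. Put $y=\lambda^0+\varsigma Z$ and $v^0=\bar v^0=y$.
3. **For** $k=0,1,\dots$ **do**
4. $\quad$ Compute $d^k=A\mathbf x(v^k)-b+\mu(v^k-y)$.
5. $\quad$ **If** $\|d^k\|\le\frac{\eta\mu}2\|v^k-y\|$, **return** $\hat\lambda=v^k$.
6. $\quad$ Update $\bar v^{k+1}=v^k-\frac{d^k}{\kappa\mu}$ and $v^{k+1}=\bar v^{k+1}+\frac{\sqrt\kappa-1}{\sqrt\kappa+1}(\bar v^{k+1}-\bar v^k)$.
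7. **End for**

---

The closest earlier work concerns reproducibility, where initial points at distance at most $\delta R$ must give outputs at distance $O(\delta R)$. Subdividing a segment shows that this implies (S). Ahn et al. [1] conjectured that reproducibility needs $\Omega(1/\varepsilon)$ gradients. Zhang et al. [16] refuted the conjecture by solving a regularized problem to high accuracy, an idea also used in [3]. Their bound has a factor logarithmic in $1/\delta$, and they left open the gap to the classical lower bound $\Omega(\varepsilon^{-1/2})$. Algorithm 1 with $\varsigma=0$ is essentially their method.

For fixed $K$, and within its range, Theorem 1.1 adds three conclusions.

- The logarithmic overhead cannot be removed. Even when $m$ and $1/\delta$ are polynomial in $1/\varepsilon$, at least $\Omega(\sqrt{\log(1/\varepsilon)/\varepsilon})$ calls are needed.
- The conjecture of [1] holds once $\ell\ge\sqrt{\log(1/\varepsilon)/\varepsilon}$, whereas (A) and (S) can be met with $o(1/\varepsilon)$ calls when $\ell=o(\varepsilon^{-1/2})$.
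- Attia and Koren [2] asked whether some accelerated method is stable. For $\delta=0$, DI-ALM is Lipschitz in distribution, in the sense studied for graph algorithms in [10], with $O(\varepsilon^{-1/2}\log m)$ calls. The factor $\log m$ is necessary up to $\sqrt{\log(1/\varepsilon)}$, until the cost reaches that of the classical ALM.

Section 2 collects two tools. Section 3 analyzes DI-ALM, and Section 4 proves the lower bound. Section 5 states what remains open. The appendix applies the lower bound to the inner solver of AI-ALM.

## 2 Preliminary

Let $f$ be any convex function with a $1/\beta$-Lipschitz gradient and a minimizer. Take $A=\mathbf I$, $b=\mathbf 0$ and $\theta=f^*-\frac\beta2\|\cdot\|^2$, where $f^*$ is the convex conjugate. Then $\theta$ is convex, (2) has optimal value $-f(\lambda)$, and $\mathbf x(\lambda)=\nabla f(\lambda)$. A call carries the same information as $(f(\lambda),\nabla f(\lambda))$. Hence it suffices to prove the lower bound for first-order methods.

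The first tool is randomized smoothing of a maximum, as in [7, 8]. Let the $Z_a$ be independent, with a common $C^\infty$ density supported in $[0,1]$ and bounded by 2. For finitely many *pieces* $u_a$ with *widths* $\omega_a>0$, define the *smooth maximum* and its *level* by

$$S(u)=\mathbb E\max_a(u_a-\omega_aZ_a),\qquad H(u)=\max_a(u_a-\omega_a).$$

A piece is *exposed* if $u_a\ge H(u)$.

**Lemma 2.1** *The function $S$ is convex and $C^\infty$, its gradient is a probability vector, and*

$$H(u)\le S(u)\le\max_au_a,\qquad \nabla^2S\preceq\operatorname{diag}(4/\omega_a).$$

*Deleting unexposed pieces leaves $S$ unchanged in a neighborhood of $u$.*

**Proof.** The function $S$ is a convolution of the maximum with a smooth kernel, and $\partial_aS$ is the probability that piece $a$ attains the maximum. Only the Hessian bound needs an argument. Conditioning on the other variables gives $\partial_{aa}S\le2/\omega_a$. The off-diagonal entries are nonpositive and each row sums to zero. Thus

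$$\langle e,\nabla^2S\,e\rangle=\sum_{a<b}|\partial_{ab}S|(e_a-e_b)^2\le2\sum_a\partial_{aa}S\,e_a^2.\qquad\blacksquare$$

The second tool is a version of the random rotation argument; see, e.g., [15]. Let $P$ be the orthogonal projection of $\mathcal R^m$ onto a coordinate subspace $\mathcal R^{m_0}$.

**Lemma 2.2** *Let $m>2N+1$ and $y\in\mathcal R^{m_0}$. Suppose that $\nabla F(\xi)\in g(\xi)+\operatorname{span}\{\xi\}$ for a continuous map $g:\mathcal R^m\to\mathcal R^{m_0}$. Run a method on $F(U^{\mathsf T}\cdot)$ from $Uy$, where $U$ is a uniformly random orthogonal matrix. Denote its queries by $U\xi^1,\dots,U\xi^N$ and its output by $U\xi^{N+1}$. For $0<\nu\le1/2$, with probability at least $1-\frac{(N+1)m_0}{\nu^2(m-2N-1)}$,*

$$\operatorname{dist}\big(P\xi^j,\ \operatorname{span}\{y,\ g(\xi^l):l<j\}\big)\le2\nu\|\xi^j\|\quad\text{for all }j\le N+1.$$

**Proof.** Fix the seed and put $V_j=\operatorname{span}\{y,\ \xi^l,\ g(\xi^l):l<j\}$. Condition on $\xi^1,\dots,\xi^{j-1}$ and $U|_{V_j}$, which determine $U\xi^j$. By induction, $U$ is conditionally uniform among orthogonal maps with this restriction, since each step reveals only the image or the preimage of an already determined vector.

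Let $r^j$ be the normalized component of $\xi^j$ orthogonal to $V_j$, or zero if that component vanishes. When nonzero, it is conditionally uniform on the unit sphere of $V_j^\perp$. Hence $\mathbb E\|Pr^j\|^2\le m_0/(m-2N-1)$. By Markov's inequality, $\sum_j\|Pr^j\|^2\le\nu^2$ with the stated probability.

The nonzero $r^j$ are orthonormal. By induction, $\xi^j=k+r$ with $k\in\operatorname{span}\{y,g(\xi^l):l<j\}$ and $r\in\operatorname{span}\{r^1,\dots,r^j\}$. On the above event, $\|Pr\|\le\nu\|r\|$ and $\|\xi^j\|\ge\|r-Pr\|\ge\|r\|/2$. ■

## 3 Convergence and stability analysis of DI-ALM

Let $p(y)$ minimize $f_y=f+\frac\mu2\|\cdot-y\|^2$, and write $r(y)=\operatorname{dist}(y,\Lambda^*)$. The map $p$ is nonexpansive, and $\|p(y)-y\|\le r(y)$.

**Lemma 3.1** *If $\|\nabla f_y(v)\|\le\frac{\eta\mu}2\|v-y\|$ with $\mu>0$ and $0<\eta\le1$, then*

$$\|v-p(y)\|\le\eta\,r(y),\qquad f(v)-\min f\le\mu\,r(y)^2,\qquad\|\nabla f(v)\|\le3\mu\,r(y).$$

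**Proof.** Strong convexity gives $\|v-p(y)\|\le\frac\eta2(\|v-p(y)\|+r(y))$, which proves the first bound. Hence $\|v-y\|\le2r(y)$ and $\|\nabla f_y(v)\|\le\mu r(y)$, which prove the third. Finally,

$$f(v)\le\min f_y+\frac{\|\nabla f_y(v)\|^2}{2\mu}\le\min f+\mu\,r(y)^2.\qquad\blacksquare$$

**Theorem 3.1** *Algorithm 1 stops after $O(\sqrt\kappa\log(2\kappa/\eta))$ calls. If $r(\lambda^0)\le R$, it satisfies (A) and $\mathbb E\|A\mathbf x(\hat\lambda)-b\|\le3\varepsilon R/\beta$. It satisfies (S) with $K=2$ in each of the following cases:*

*(i) $\delta>0$, $\varsigma=0$ and $\eta=\delta/2$;*

*(ii) $\delta\ge0$, $\varsigma=R/\sqrt m$ and $\eta=1/\sqrt{2m}$.*

**Proof.** The loop is Nesterov's method for $f_y$, whose condition number is at most $\kappa$. By [5, Theorem 3.18] and strong convexity,

$$\|\bar v^k-p(y)\|^2\le(1+\kappa)e^{-k/\sqrt\kappa}\|y-p(y)\|^2.$$

So $\|v^k-p(y)\|\le\frac\eta{4\kappa}\|y-p(y)\|$ within the stated number of steps, and this implies the stopping test. The accuracy bounds follow from Lemma 3.1, since $\mathbb E\,r(y)^2\le2R^2$.

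In case (i), the two outputs differ by at most $\|\lambda^0-\bar\lambda^0\|+2\eta R$.

In case (ii), let $v(y)$ be the output for the center $y$, and let $\varphi$ be bounded and 1-Lipschitz. Put $\psi(y)=\varphi(v(y))-\varphi(p(y))$, so that $|\psi(y)|\le\eta r(y)$. For a unit vector $e$ and $r(\lambda)\le R$, differentiating the Gaussian density gives

$$|\partial_e\mathbb E\psi(\lambda+\varsigma Z)|=\frac1\varsigma\big|\mathbb E[\psi(\lambda+\varsigma Z)\langle Z,e\rangle]\big|\le\frac{\sqrt2\,\eta R}\varsigma=1.$$

The set $\{r\le R\}$ is convex, and $\lambda\mapsto\mathbb E\varphi(p(\lambda+\varsigma Z))$ is also 1-Lipschitz. This proves (S). ■

## 4 Lower complexity bound

By scaling, let $\beta=R=1$. The hard function decreases slowly along a hidden direction. Its gradients show that direction only together with contributions from $J$ *bands* at widely separated scales. A small shift of the initial point switches off any one contribution, so a long step along these gradients is unstable.

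Each band is a smoothed chain of the Nemirovski–Yudin type [8, 11], and removing its contribution takes order $M$ queries. Independent chains could all be processed at once. The new ingredient is a family of *guards*, which allow progress in only one band per query. We also confine informative queries by a wall, an idea used in a different form in [6].

### 4.1 Construction of the hard problem

Fix integers $D\ge4$, $B\ge1$ and $1\le J\le D$, and put $M=DB$. Assume that

$$0<\alpha\le\min\{(1000KDM)^{-1},\ e^{-B}\},\qquad N\le J(M-1)/8.\tag{4}$$

Set

$$G=\alpha^{-9},\quad h_s=G^{-6s},\quad h_{s,i}=h_se^{-i/D},\quad\sigma_s=h_s/G,$$

$$\zeta=G^{-3J-2},\quad\rho_0=\alpha^{-2},\quad\rho=\rho_0\sqrt{N+1}.$$

We name the following coordinates of $\xi\in\mathcal R^m$:

- a coordinate $\xi_0$, with unit vector $e_0$, and wall coordinates $q_1,\dots,q_{N+1}$;
- a coordinate $t_a$ for each *link* $a=(s,i)$, where $1\le s\le J$ and $1\le i<M$;
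- coordinates $t_a,z_a$ for each *guard* $a=(s,r,i)$, where $1\le r<s\le J$ and $1\le i\le M$.

Their number $m_0$ is at most $\alpha^{-2}$. Also $N+1\le DM/4$ and $\rho\le\alpha^{-5/2}$.

Fix a nondecreasing $C^\infty$ function $\chi$ with $|\chi'|,|\chi''|\le1$, equal to 0 on $(-\infty,1]$ and to 1 on $[4,\infty)$. Draw independent *thresholds* $\tau_{r,i}$, uniformly from $[h_{r,i},h_{r,i-1}]$, for $1\le r\le J$ and $1\le i\le M$.

We define the bands recursively. Band $s$ has the pieces

$$\begin{aligned}
&\text{link }a=(s,i):&&u_a=\sqrt{\omega_a}\,t_a,&&\omega_a=h_{s,i}/D;\\
&\text{floor }a=(s,M):&&u_a=h_{s,M},&&\omega_a=h_{s,M}/D;\\
&\text{guard }a=(s,r,i):&&u_a=\sqrt{\omega_a}\,t_a-4h_s\chi(T_a),&&\omega_a=h_s,
\end{aligned}$$

where

$$T_a=\big(\Theta_r+\sqrt{h_r}\,z_a-\tau_{r,i}\big)/\sigma_r .$$

Let $\Psi_s$ and $H_s$ be the smooth maximum and the level of these pieces. Let $\Theta_s$ be the smooth maximum of the functions $u_a-\omega_a$, with all widths equal to $\sigma_s$. Every $\omega_a$ in band $s$ is at least $\alpha^2h_s>\sigma_s$. Therefore

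$$H_s\ge\tfrac34h_{s,M}>\sigma_s,\qquad H_s-\sigma_s\le\Theta_s\le H_s,\tag{5}$$

and an unexposed piece, that is, one with $u_a<H_s$, has no local effect on either $\Psi_s$ or $\Theta_s$.

Put

$$\Phi(\xi)=-\alpha\xi_0+\sum_{s=1}^J\Psi_s(\xi)+\frac{\|\xi\|^2}{2G}.$$

Let $F$ be the smooth maximum of the following outer pieces.

| Piece | Width |
|---|---|
| $\Phi(\xi)$ | $\alpha/8$ |
| the constant $-\alpha/2$ | $\alpha/8$ |
| wall pieces $\pm(q_i-\rho_0)-2i$, for $1\le i\le N+1$ | $1$ |
| radial piece $\Vert\xi\Vert^2-2\rho^2$ | $\rho^2$ |

Then $\nabla F(\xi)\in g(\xi)+\operatorname{span}\{\xi\}$, where

$$g=\pi_\Phi\Big(-\alpha e_0+\sum_s\nabla\Psi_s\Big)+\sum_i(\pi_{i,+}-\pi_{i,-})\nabla q_i\tag{6}$$

and the $\pi$'s are partial derivatives of the outer smooth maximum.

The initial point $y$ has $q_i=\rho_0$ and $t_a=y_a$, with $y_a=D\sqrt{\omega_a}$ for a link and $y_a=3\sqrt{\omega_a}$ for a guard. Its other coordinates vanish. For a link or guard $a$, let $y^a$ be obtained from $y$ by setting $t_a=0$. We call $\xi$ *near* if

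$$\|\xi\|\le3\rho\quad\text{and}\quad|q_{N+1}-\rho_0|\le\rho_0/(10D).$$

**Lemma 4.1** *The following statements hold for arbitrary real values of the thresholds.*

*(i) If $\xi$ is not near, then $\Phi$ is unexposed. If $\|\xi\|\ge3\rho$, then $g(\xi)=\mathbf 0$.*

*(ii) $\mathbf 0\preceq\nabla^2F\preceq200\,\mathbf I$.*

*(iii) The points $y+e_0$ and $y^a+e_0$ minimize $F$. If $F(\xi)\le\min F+\alpha/8$, then $\xi$ is near and $\xi_0\ge1/4$.*

**Proof.** We first show, by induction on $s$, that each guard of band $s$ satisfies

$$\|\nabla[4h_s\chi(T_a)]\|\le\sqrt{h_s}/G,\qquad\|\nabla^2[4h_s\chi(T_a)]\|\le G^{-2}.\tag{7}$$

Band 1 has no guards. If (7) holds for band $r$, its pieces have gradients of norm at most $2\sqrt{h_r}$. Lemma 2.1 then gives $\|\nabla\Theta_r\|\le2\sqrt{h_r}$ and $\|\nabla^2\Theta_r\|\le17G^2$. For $a=(s,r,i)$ it follows that $\|\nabla T_a\|\le3G/\sqrt{h_r}$ and $\|\nabla^2T_a\|\le17G^3/h_r$. The two norms in (7) are thus at most $12Gh_s/\sqrt{h_r}$ and $104G^3h_s/h_r$. Since $h_s/h_r\le G^{-6}$, this proves (7).

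For a unit vector $e$ with $t$-coordinates $e_a$, Lemma 2.1 and (7) give

$$-JG^{-2}\le\sum_s\langle e,\nabla^2\Psi_s\,e\rangle\le JG^{-2}+8\sum_a(e_a^2+G^{-2}).$$

Hence $\mathbf 0\preceq\nabla^2\Phi\preceq9\mathbf I$. Moreover, $\Phi(\xi)\le1+\|\xi\|+\|\xi\|^2/(2G)$ everywhere. On the ball $\|\xi\|\le3\rho$ we have $\|\nabla\Phi\|\le2\alpha$ and $\Phi\le1+6\alpha\rho$.

(i) If $\|\xi\|\ge3\rho$, the radial piece minus its width is at least $\frac23\|\xi\|^2$, so no other piece is exposed. If $\|\xi\|\le3\rho$ and $\xi$ is not near, the outer level is at least $\rho_0/(10D)-2N-3$. This exceeds $1+6\alpha\rho$, because (4) gives $6\alpha\rho\le3\rho_0/(1000D)$ and $2N+4\le\rho_0/(1000D)$.

(ii) All outer pieces are convex, so $F$ is convex. Outside the ball, $\nabla^2F=2\mathbf I$. Inside it, Lemma 2.1 bounds the Hessian by $9+128\alpha+8+144<200$. The first term bounds the Hessians of the pieces. The others come from the gradients of $\Phi$, the wall pieces and the radial piece.

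(iii) At the stated points, $\Psi_s\le3h_s$ and $\|\xi\|^2\le\rho^2+2$, so $\Phi\le-3\alpha/4$. Only the constant piece is exposed, and therefore $\nabla F=\mathbf 0$ and $\min F\le-\alpha/2$.

Now suppose that $F(\xi)\le-3\alpha/8$. Since $F\ge\Phi-\alpha/8\ge-\alpha\xi_0-\alpha/8$, we get $\xi_0\ge1/4$. The radial and wall pieces give $\|\xi\|^2\le3\rho^2$ and $|q_{N+1}-\rho_0|\le2N+3$. ■

### 4.2 Characterization of the iterates

Assume that $m\ge G^{17J}$. Run the method on $f=F(U^{\mathsf T}\cdot)/200$, with the notation of Lemma 2.2. Call the run from $y$ *admissible* if, for every $j\le N+1$ with $\|\xi^j\|\le6\rho$,

$$\|P\xi^j-c_jy-k^j\|\le\zeta\quad\text{for some }c_j\in\mathcal R,\ k^j\in\operatorname{span}\{g(\xi^l):l<j\}.\tag{8}$$

Define admissibility from $y^a$ in the same way. Apply Lemma 2.2 with $\nu=\zeta/(12\rho)$. Since $m\ge G^2\zeta^{-3}\ge864\rho^3(N+1)m_0\zeta^{-3}$, each of these runs satisfies

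$$\Pr(\text{the run is not admissible})\le\zeta/(3\rho).\tag{9}$$

A band piece is *fresh* at query $j$ if it was exposed at no earlier near query. In that case, by (6) and Lemma 4.1(i), all earlier vectors $g(\xi^l)$ vanish on its coordinates.

**Lemma 4.2** *In an admissible run from $y$, let $\xi^j$ be near. Then $|c_j-1|\le1/(8D)$, and:*

*(i) a fresh link or floor $a=(s,i)$ satisfies $u_a\le h_{s,i-1}$ and $u_a-\omega_a>h_{s,i+2}$;*

*(ii) a fresh guard $a=(s,r,i)$ has $T_a>4$ and is unexposed if $H_r\ge\tau_{r,i}+7\sigma_r$;*

*(iii) if the guard $(s,r,i)$ is fresh and $H_r\le\tau_{r,i}$, then $H_s>h_s$.*

**Proof.** We claim that $g(\xi^l)$ vanishes on $q_i$ for all $i>l$. This is clear if $\|\xi^l\|\ge3\rho$. Otherwise, induction and (8) show that the coordinates $q_i$ of $\xi^l$ with $i\ge l$ are within $\zeta$ of $c_l\rho_0$. A wall piece of index $i>l$ then lies more than 1 below the piece of index $l$ with the same sign, so it is unexposed.

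Thus $k^j$ vanishes on $q_{N+1}$, and nearness gives $|c_j-1|\le1/(8D)$. Since $y_a\ge G^{-3J-1/2}$, the coordinates of a fresh piece satisfy

$$|t_a/y_a-1|\le1/(4D),\qquad\sqrt{h_r}\,|z_a|\le\sigma_r,$$

the second bound referring to guards. Statement (i) follows from $1+\frac1{4D}\le e^{1/D}$ and $1-\frac5{4D}>e^{-2/D}$.

For a fresh guard, $\sqrt{h_s}\,t_a$ lies strictly between $2h_s$ and $4h_s$. In case (ii), (5) gives $T_a\ge5$, so $u_a<0$. In case (iii), it gives $T_a\le1$, so $u_a-\omega_a>h_s$. ■

Call a band *intact* if its floor is exposed at none of the near queries among $\xi^1,\dots,\xi^N$. The next lemma is the key step.

**Lemma 4.3** *With probability at least $0.99$, the run from $y$ is admissible and at least $J/2$ bands are intact.*

**Proof.** Say that a threshold $\tau_{r,i}$ is *crossed* at the first near query with $H_r\le\tau_{r,i}$.

*Step 1: guards are fresh when their threshold is crossed.* Fix $(r,i)$. Consider an auxiliary run with the same rotation and seed, but with $\tau_{r,i}$ replaced by 0. This run and the function $H_r$ are independent of $\tau_{r,i}$. Let $E_{r,i}$ be the event that some query of the auxiliary run has

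$$H_r\in(\tau_{r,i},\ \tau_{r,i}+7\sigma_r).$$

The threshold is uniform on an interval of length at least $\alpha^2h_r$, so $\Pr(E_{r,i})\le7N\alpha^7$. The union of these events has probability at most $7\alpha^5$. Assume from now on that none occurs and that the actual run is admissible. By (9), this has probability at least $0.99$.

Let $j$ be the first near query of the actual run with $H_r<\tau_{r,i}+7\sigma_r$, if there is one. By induction and Lemma 4.2(ii), all guards $a=(s,r,i)$ are unexposed and have $T_a>4$ at every earlier near query. Replacing $\tau_{r,i}$ by 0 only increases these $T_a$, so it leaves $F$ unchanged around those queries. It also leaves $F$ unchanged around queries that are not near, by Lemma 4.1(i).

Hence the two runs have the same first $j$ queries. Since $E_{r,i}$ fails, $H_r(\xi^j)\le\tau_{r,i}$. So the threshold is crossed at query $j$, while all its guards are fresh.

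*Step 2: a query crosses thresholds of at most one band.* Suppose that it crosses one in band $r$. By Step 1 and Lemma 4.2(iii), $H_s>h_s\ge\tau_{s,1}$ at this query for every $s>r$.

*Step 3: a query crosses at most four thresholds of that band.* When the piece $(s,i)$ is first exposed at a near query, Lemma 4.2(i) gives $H_s\le h_{s,i-1}$. So at least $i-1$ thresholds of band $s$ have been crossed by then.

Suppose that exactly $k$ have been crossed before a near query. If $k+2>M$, there is nothing to prove. Otherwise $(s,k+2)$ is fresh, so $H_s>h_{s,k+4}$ and no threshold of index $k+5$ or more is crossed.

At most $4N$ thresholds are therefore crossed in total. By Step 3, each band that is not intact accounts for at least $M-1$ of them. By (4), there are at most $J/2$ such bands. ■

Define $w_s\in\mathcal R^{m_0}$ as follows. Its coordinate $t_a$ is $\omega_a^{-1/2}$ for each link or guard $a$ of band $s$. Its coordinate $z_a$ is $-h_s^{-1/2}$ for each guard $a=(s',s,i)$ with $s'>s$. All other coordinates vanish. Then

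$$0\le\langle w_s,y\rangle\le DM+3JM\le4DM,\qquad\zeta\big(\|w_s\|_1+1/\alpha\big)\le1/2.\tag{10}$$

**Lemma 4.4** *If band $s$ is intact, then $\langle w_s+e_0/\alpha,\ g(\xi^j)\rangle=0$ for all $j\le N$.*

**Proof.** If $\xi^j$ is not near, then $\pi_\Phi=0$ in (6), and the claim is clear. Otherwise, differentiate along $w_s$ at $\xi^j$. Bands $r<s$ have derivative 0. Every piece of band $s$ except its unexposed floor has derivative 1, so $\Psi_s$ and $\Theta_s$ have derivative 1.

For a guard $a=(s',s,i)$, the term $\sqrt{h_s}\,z_a$ cancels the derivative of $\Theta_s$ in $T_a$. By induction on $s'$, every band $s'>s$ has derivative 0. Thus $\langle w_s,\sum_r\nabla\Psi_r\rangle=1$, and (6) gives the claim. ■

### 4.3 The complexity bound

**Theorem 4.1** *Assume (4), $\alpha=10^4\varepsilon$ and $\ell\ge153J\log(1/\alpha)$. Then no $N$-call method satisfies (A) and (S).*

**Proof.** Suppose that one does. The assumption on $\ell$ means that $m\ge G^{17J}$ and $\delta\le G^{-17J}$. In particular, $\delta\le y_a$ for all $a$. By Lemma 4.1, $f$ is convex with a 1-Lipschitz gradient, and $Uy$ and all $Uy^a$ are within distance 1 of its minimizers. Write $\hat\xi=\xi^{N+1}$ for the run from $y$.

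*Consequence of stability.* Fix a link or guard $a$ in band $s$, and consider an admissible run from $y^a$. By induction, every $g(\xi^j)$ vanishes on the coordinates of $a$. Indeed, if $\|\xi^j\|\le3\rho$, then (8) gives $|t_a|\le\zeta$, so $u_a\le\sqrt{h_s}\,\zeta\le\sigma_s<H_s$. For larger norms, $g(\xi^j)=\mathbf 0$.

Let $\xi_\iota$ be a coordinate of $a$, that is, $t_a$ or $z_a$, and put

$$\varphi_\iota(\xi)=\min\{|\xi_\iota|,\ (6\rho-\|\xi\|)_+\}.$$

This function is 1-Lipschitz and bounded by $3\rho$. It is at most $\zeta$ at the output of an admissible run from $y^a$. By (9), its expectation for the run from $y^a$ is at most $2\zeta$. Apply (S) to $\varphi_\iota(U^{\mathsf T}\cdot)$, and average over $U$ and the thresholds. This gives

$$\mathbb E\varphi_\iota(\hat\xi)\le Ky_a+2\zeta.$$

Set $X_s=\sum_\iota|(w_s)_\iota|\,\varphi_\iota(\hat\xi)$. Over the guards $a=(s',s,i)$ we have $\sum_a y_a/\sqrt{h_s}\le3m_0G^{-3}\le1$. Hence (10) yields

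$$\mathbb EX_s\le K(4DM+1)+1\le5KDM.\tag{11}$$

*Consequence of accuracy.* By (A) and Markov's inequality, $F(\hat\xi)\le\min F+\alpha/8$ with probability at least $1-1600\varepsilon/\alpha=0.84$. By Lemmas 4.1(iii) and 4.3, the following all hold with probability at least $1/2$: the run is admissible, $\hat\xi$ is near, $\hat\xi_0\ge1/4$, and at least half of the bands are intact.

On this event, let $s$ be intact. Take the inner product of the decomposition (8) for $\hat\xi$ with $w_s+e_0/\alpha$. Lemma 4.4 removes the term $k^{N+1}$, and Lemma 4.2 gives $|c_{N+1}|\le2$. By (10),

$$\frac1{4\alpha}\le\frac{\hat\xi_0}\alpha\le|\langle w_s,\hat\xi\rangle|+8DM+1\le X_s+9DM.$$

The last step uses $\varphi_\iota(\hat\xi)=|\hat\xi_\iota|$, which holds because $\|\hat\xi\|\le3\rho$. Averaging over the bands and using (11), we obtain

$$\frac14\Big(\frac1{4\alpha}-9DM\Big)\le\frac1J\sum_s\mathbb EX_s\le5KDM.$$

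Thus $1/\alpha\le116KDM$, which contradicts (4). ■

**Proof of Theorem 1.1.** The classical ALM is nonexpansive and has dual gap at most $R^2/(2\beta N)$ after $N$ calls. Together with Theorem 3.1 and $\ell\ge\log(1/\varepsilon)$, this proves the upper bound.

For the lower bound, take $\alpha=10^4\varepsilon$ and

$$B=\lfloor\log(1/\alpha)\rfloor,\qquad D=\big\lfloor(1000K\alpha B)^{-1/2}\big\rfloor,\qquad J=\min\Big\{D,\ \Big\lfloor\frac{\ell}{153\log(1/\alpha)}\Big\rfloor\Big\}.$$

For small $\varepsilon$ we have $B\ge1$, $D\ge4$ and $J\ge1$, and the condition on $\alpha$ in (4) holds. Theorem 4.1 gives $N^*>J(M-1)/8$. This is at least an absolute constant times $\min\{D^2B,\ \ell D\}$, which proves (3). ■

## 5 Brief conclusion

For a fixed stability factor $K\geq2$, small $\varepsilon$ and $\ell\ge153\log(1/\varepsilon)$, we have determined the complexity of stable augmented Lagrangian methods for equality constraints up to a factor $\sqrt{\log(1/\varepsilon)}$. Solving one regularized problem to relative accuracy of order $\max\{\delta,m^{-1/2}\}$ is nearly optimal, until the classical ALM becomes cheaper.

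We have not closed the remaining factor, although the bounds match when $\ell\ge\sqrt{\log(1/\varepsilon)/\varepsilon}$. The lower bound weakens as $K$ grows, and we do not claim that this dependence is sharp. Its constants are large, so it is an asymptotic worst-case statement. Finally, the stability of DI-ALM at $\delta=0$ concerns the distribution of its output, and is not asserted for a fixed random seed.

## Appendix: Extension to the inner solver of AI-ALM

With the proximal matrix $Q=\tau\mathbf I-2\beta A^{\mathsf T}A$ and multiplier $\lambda^k=\mathbf 0$, the subproblem of [4] minimizes $\theta(\mathbf x)+\frac\tau2\|\mathbf x-\mathbf x^k\|^2$. For smooth $\theta$, criterion (C1) of that paper implies

$$\|\nabla\theta(\widetilde{\mathbf x})+\tau(\widetilde{\mathbf x}-\mathbf x^k)\|^2\le2\tau\|\widetilde{\mathbf x}-\mathbf x^k\|^2.\tag{12}$$

The exact solution is nonexpansive in $\mathbf x^k$. Keeping even a weak form of this property has the following cost.

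**Corollary A.1** *Let $\tau\ge8$ and $K\ge2$. Suppose that a possibly randomized first-order routine always returns a point satisfying (12), for every convex $\theta$ on $\mathcal R^n$ with an $L$-Lipschitz gradient. Suppose also that its output satisfies (S) as a function of centers $\mathbf x^k$ within distance $R$ of $\arg\min\theta$. Put $\varepsilon=\tau/L$ and $\ell=\log\min\{n,1/\delta\}$. If $\varepsilon\le\varepsilon_0(K)$ and $\ell\ge153\log(1/\varepsilon)$, its worst-case number of oracle calls is at least the lower bound in (3).*

**Proof.** Since $2\tau\le\tau^2/4$, Lemma 3.1 applies to $\theta$ with $\mu=\tau$ and $\eta=1$. It gives $\theta(\widetilde{\mathbf x})-\min\theta\le\varepsilon LR^2$. The routine is therefore a first-order method satisfying (A) and (S) with $\beta=1/L$, and Section 4 applies. ■
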